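\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A Simple Approximation Scheme for the Fair $k$-median Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fair $k$-median problem asks for a cheap clustering in which every cluster contains each of $l$ types of clients in a prescribed range of proportions. Wu, Feng and Wang [arXiv 2022] gave a randomized QPTAS without fairness violation in doubling metrics, using a split-tree, portals, a dynamic program, perfect matchings and a min-cost flow. We give a short proof of their theorem that uses none of these tools. An exchange argument shows that, at a small loss, an instance splits into two independent instances of the same problem, and that the split can be taken from a list of quasi-polynomial length. The algorithm tries every split in the list and recurses. It is deterministic, and it needs neither an initial solution nor a bound on the aspect ratio. The proof starts from the definition of doubling dimension and quotes no other result.
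\end{abstract}

\section{Introduction}

Clustering divides the points of a metric space into groups of nearby points. When the points represent people, a cheap clustering may leave some protected class almost absent from a cluster. Fair clustering, introduced by \citet{CKLV17}, prevents this by constraining the composition of every cluster. We consider the model of \citet{Bercea19} and \citet{Bera19}. Each client has one of $l$ types, and the fraction of type $t$ in each cluster must lie between $\alpha_t$ and $\beta_t$.

\citet{Bercea19} and \citet{Bera19} obtained constant approximation ratios with a small additive violation of these constraints. Without violation, \citet{BFS21} obtained a constant ratio in time exponential in $k$. Both \citet{DMV22} and \citet{WFW22} obtained the ratio $O(\log k)$ in time $n^{O(l)}$. The main theorem of \citet{WFW22}, which is our subject, is a quasi-polynomial time approximation scheme (QPTAS) for metrics of fixed doubling dimension.

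Their scheme follows the portal method of \citet{ARR98} and \citet{Talwar04}. The same method underlies the QPTAS of \citet{CA20} for capacitated clustering and the recent algorithms of \citet{CMD26}, and it is the only route to the theorem that we know in the literature. One bounds the aspect ratio, builds a random hierarchy of partitions, and estimates the detours caused by routing clients through portals. One then solves a dynamic program over the flows at the portals and turns the flows into an assignment. The dynamic program can be streamlined, but its subproblems still have to record how they interact with the rest of the instance. In our proof the subproblems do not interact.

\section{Results and Techniques}

We prove the theorem of \citet{WFW22} with a deterministic algorithm in place of a randomized one.

\begin{theorem}\label{thm:main}
For every fixed $d$ and every $\epsilon\in(0,1]$, the fair $k$-median problem on $n$ points of doubling dimension $d$ has a deterministic $(1+\epsilon)$-approximation algorithm that violates no fairness constraint and runs in time $O\big(n^{(\frac{\log n}{\epsilon})^{O(d)}l}\big)$.
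\end{theorem}

Take an optimal solution and a ball that divides its facilities in a balanced way. If we knew which clients are served from inside the ball, we could treat these clients and the remaining ones as two separate instances. It suffices to know the \emph{crossing} clients, those that the ball separates from their facilities. For a suitable radius, their total distance to the center of the ball is at most three times the optimal cost (Lemma~\ref{lem:ball}). We can therefore afford to exchange each crossing client with any client of the same type and on the same side that is close to it, relative to its distance from the center. Up to such exchanges, the crossing set is described by polylogarithmically many balls and polylogarithmically many counts per type. All descriptions can be enumerated (Lemma~\ref{lem:split}).

Several ingredients are borrowed. The choice of a balanced ball follows \citet{HM06}, and \citet{HP11} combines such a ball with a random radius. Cells that grow with their distance from a center are the exponential grids of \citet{HM04}. Guessing a separator of the optimal solution and recursing is the pattern of \citet{AW13}; see also \citet{MRR14}. Our contribution is the exchange argument that combines these ideas and removes the need for portals.

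For completeness, Section~\ref{sec:general} also proves the second result of \citet{WFW22}. That section condenses the proof of \citet{DMV22}. We claim nothing new there, and Theorem~\ref{thm:main} does not depend on it.

\begin{theorem}\label{thm:general}
In general metrics, the fair $k$-median problem has a randomized $O(\log k)$-approximation algorithm that violates no fairness constraint and runs in time $n^{O(l)}$.
\end{theorem}

\section{Preliminaries}

Let $(X,\dist)$ be a metric space with $n$ points. A \emph{ball} is a set $B(x,r)=\{y\in X\mid \dist(x,y)\le r\}$ with $x\in X$ and $r\ge0$. There are at most $n^2$ distinct balls. We write $\sd$ for symmetric difference and $\log$ for the logarithm to base $2$.

\begin{definition}[doubling dimension]
The doubling dimension of $X$ is the least integer $d\ge1$ for which every ball of radius $2r$ is contained in a union of $\lambda=2^d$ balls of radius $r$, for all $r$.
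\end{definition}

Let $\delta=2^{-s}$ for an integer $s\ge1$. Applying the definition $s$ times covers any ball of radius $R$ by $\lambda^s=\delta^{-d}$ balls of radius $\delta R$, with repetitions allowed.

\begin{definition}[the fair $k$-median problem]
The input consists of clients $\cC$ and facilities $\cF$ with $X=\cC\cup\cF$, a partition of $\cC$ into types $\cC_1,\dots,\cC_l$, numbers $0\le\alpha_t\le\beta_t\le1$, and an integer $k$. A set $C\subseteq\cC$ is \emph{fair} if $\alpha_t|C|\le|C\cap\cC_t|\le\beta_t|C|$ for $t=1,\dots,l$. An assignment $\mu:C\to\cF$ is \emph{fair} if each cluster $\mu^{-1}(f)$ is fair, and its cost is $\cost(\mu)=\sum_{c\in C}\dist(c,\mu(c))$. The task is to find a cheapest fair assignment of $\cC$ that uses at most $k$ facilities.
\end{definition}

For $C\subseteq\cC$, let $\OPT(C,\kappa)$ be the least cost of a fair assignment of $C$ that uses at most $\kappa$ facilities of $\cF$, or $\infty$ if there is none. The case $k=1$ is trivial, so we assume $2\le k\le|\cF|$. The empty set is fair, and fairness has two further immediate properties.
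\begin{enumerate}
\item[(F1)] Exchanging the facilities of two clients of the same type keeps an assignment fair.
\item[(F2)] A disjoint union of fair sets is fair. Hence fair assignments of two disjoint client sets combine into a fair assignment, even if they share facilities.
\end{enumerate}

\section{A QPTAS in Doubling Metrics}

We first separate the facilities of a solution by one ball. We then turn this separation into a split of the clients that the algorithm can guess.

\subsection{Decomposition by One Ball}

Given an assignment $\mu$ and a set $B\subseteq X$, a client $c$ \emph{crosses} $B$ if exactly one of $c$ and $\mu(c)$ lies in $B$.

\begin{lemma}\label{lem:ball}
Let $\mu:C\to F$ be an assignment, where $F\subseteq\cF$ and $|F|=\kappa\ge2$. There is a ball $B=B(x,\rho)$ such that, for the set $M$ of clients crossing $B$,
\[
\frac{\kappa}{2\lambda}\le|F\cap B|\le\frac{\kappa}{2}
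\qquad\text{and}\qquad
\sum_{c\in M}\dist(c,x)\le3\cost(\mu).
\]
\end{lemma}

\begin{proof}
Let $2r$ be the smallest radius of a ball containing more than $\kappa/2$ points of $F$. Such a ball has at least two points, so $r>0$. It is covered by $\lambda$ balls of radius $r$, and one of them, say $B(x,r)$, contains at least $\kappa/(2\lambda)$ points of $F$. By the minimality of $2r$, every ball $B(x,\rho)$ with $\rho\in[r,2r)$ satisfies the first condition.

Choose $\rho$ uniformly in $[r,2r)$. A client $c$ crosses only if $\rho$ lies between $\dist(x,c)$ and $\dist(x,\mu(c))$, which has probability at most $\dist(c,\mu(c))/r$. Hence some $\rho$ gives $r|M|\le\cost(\mu)$. For $c\in M$, one of $c$ and $\mu(c)$ lies in $B$, so $\dist(c,x)\le2r+\dist(c,\mu(c))$. Summing over $M$ gives the second condition.
\end{proof}

\subsection{The Recursive Algorithm}

Let $\delta=2^{-s}$ be an accuracy parameter, to be fixed in Section~\ref{sec:analysis}, and let $m=\delta^{-d}(\lceil\log n\rceil+1)$. Fix an arbitrary order of the clients.

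\subsubsection{Candidate Splits}

For $C\subseteq\cC$, let $\cL(C)$ be the list of all sets $A\subseteq C$ that can be produced as follows.
\begin{enumerate}
\item Choose balls $B,B_1,\dots,B_m$. Label each client of $C$ by its type, by whether it lies in $B$, and by the index of the first of $B_1,\dots,B_m$ that contains it ($0$ if none does). Clients with equal labels form a \emph{class}.
\item For each class $K$, choose a number $n_K\in\{0,\dots,|K|\}$. Let $M'$ consist of the first $n_K$ clients of each class $K$, and put $A=(C\cap B)\sd M'$.
\end{enumerate}
There are at most $2l(m+1)$ classes. Thus $|\cL(C)|\le n^{2(m+1)}(n+1)^{2l(m+1)}$, and the list can be generated in time $n^{O(lm)}$.

\subsubsection{Splitting a Subproblem}

\begin{lemma}\label{lem:split}
Let $C\subseteq\cC$ and $2\le\kappa\le|\cF|$, with $\OPT(C,\kappa)<\infty$. There are a set $A\in\cL(C)$ and an integer $j\in[\frac{\kappa}{2\lambda},\frac{\kappa}{2}]$ such that
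\[
\OPT(A,j)+\OPT(C\setminus A,\kappa-j)\le(1+36\delta)\OPT(C,\kappa).
\]
\end{lemma}

\begin{proof}
Let $\mu:C\to F$ be optimal, with unused facilities added to $F$ so that $|F|=\kappa$. Take $B$, $x$ and $M$ from Lemma~\ref{lem:ball}, and put
\[
j=|F\cap B|,\qquad W=\sum_{c\in M}\dist(c,x)\le3\cost(\mu).
\]
By the definition of crossing, $\mu^{-1}(F\cap B)=(C\cap B)\sd M$.

We first choose the balls. For $i=0,\dots,\lceil\log n\rceil$, let $R_i=2^iW/n$, and cover $B(x,R_i)$ by $\delta^{-d}$ balls of radius $\delta R_i$. Let $B_1,\dots,B_m$ be all these balls, in order of increasing $i$. Consider $c\in M$. Since $\dist(c,x)\le W$, there is a least $i$ with $c\in B(x,R_i)$, and it satisfies $R_i\le2\dist(c,x)+W/n$. The first of $B_1,\dots,B_m$ that contains $c$ has radius at most $\delta R_i$, and it contains the whole class of $c$. Therefore
\begin{equation}\label{eq:close}
\dist(c,c')\le2\delta\big(2\dist(c,x)+W/n\big)\qquad\text{for all $c\in M$ and all $c'$ in the class of $c$.}
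\end{equation}

Next choose $n_K=|M\cap K|$ for every class $K$. This determines $M'$ and $A\in\cL(C)$. Each class has equally many clients in $M\setminus M'$ and in $M'\setminus M$, so we can pair them within the class. Let $\pi$ be the permutation of $C$ that swaps every pair and fixes all other clients. It preserves types, maps $C\cap B$ to itself, and interchanges $M$ and $M'$. Hence $\mu'=\mu\circ\pi$ is fair by (F1), and
\[
\mu'^{-1}(F\cap B)=\pi^{-1}\big((C\cap B)\sd M\big)=(C\cap B)\sd M'=A.
\]
So $\mu'$ assigns $A$ fairly to the $j$ facilities of $F\cap B$, and $C\setminus A$ fairly to the other $\kappa-j$ facilities of $F$.

It remains to bound its cost. We have $\dist(c,\mu'(c))\le\dist(c,\pi(c))+\dist(\pi(c),\mu(\pi(c)))$. Summing over $c\in C$, and using \eqref{eq:close} and $|M|\le n$, we obtain
\[
\cost(\mu')-\cost(\mu)\le2\sum_{c\in M\setminus M'}\dist(c,\pi(c))\le4\delta(2W+W)\le36\delta\cost(\mu).\qedhere
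\]
\end{proof}

\subsubsection{Computing the Assignment}

The algorithm is the call $\textsc{Solve}(\cC,k)$ of the following procedure. A failure has cost $\infty$, and so does any combination that involves one.

\begin{quote}
$\textsc{Solve}(C,\kappa)$:
\begin{enumerate}
\item If $\kappa=1$ and $C$ is fair, assign all of $C$ to a facility $f\in\cF$ minimizing $\sum_{c\in C}\dist(c,f)$. If $\kappa=1$ and $C$ is not fair, fail.
\item If $\kappa\ge2$, then for every $A\in\cL(C)$ and every integer $j\in[\frac{\kappa}{2\lambda},\frac{\kappa}{2}]$, combine $\textsc{Solve}(A,j)$ with $\textsc{Solve}(C\setminus A,\kappa-j)$. Return the cheapest combination.
\end{enumerate}
\end{quote}

\subsubsection{Analysis and Running Time}\label{sec:analysis}

Let $h=\lceil2\lambda\ln k\rceil$, and let $\delta$ be the largest power of two that is at most $\epsilon/(72h)$. The following statement gives Theorem~\ref{thm:main}.

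\begin{theorem}
On a feasible instance, $\textsc{Solve}(\cC,k)$ returns a fair assignment with at most $k$ facilities and cost at most $(1+\epsilon)\OPT(\cC,k)$. For fixed $d$, its running time is $O\big(n^{(\frac{\log n}{\epsilon})^{O(d)}l}\big)$.
\end{theorem}

\begin{proof}
By (F2) and induction, any assignment returned by $\textsc{Solve}(C,\kappa)$ is fair and uses at most $\kappa$ facilities. Both $j$ and $\kappa-j$ lie between $1$ and $(1-\frac1{2\lambda})\kappa$. A call at depth $i$ therefore has $1\le\kappa\le ke^{-i/(2\lambda)}$, so the recursion has depth at most $h$.

Calls with $\kappa=1$ are solved exactly. By Lemma~\ref{lem:split} and induction on $i$, a call whose recursion tree has height at most $i$ returns cost at most $(1+36\delta)^i\OPT(C,\kappa)$. The approximation ratio is thus at most
\[
(1+36\delta)^h\le e^{\epsilon/2}\le1+\epsilon.
\]

Each call makes $n^{O(lm)}$ recursive calls and does $n^{O(lm)}$ other work. The total time is $n^{O(lmh)}$, where
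\[
mh\le(144h/\epsilon)^d\,(\lceil\log n\rceil+1)\,h.
\]
If $\log n\ge\lambda$, then $h\le\lceil2\log^2n\rceil$, and so $mh\le(\frac{\log n}{\epsilon})^{O(d)}$ with an absolute constant in the exponent. If $\log n<\lambda$, then $n$ is bounded by a constant, because $d$ is fixed. In that case we replace $\cL(C)$ by the list of all subsets of $C$, which cannot worsen the output and leaves a constant number of calls.
\end{proof}

For fixed $d$, the exponent $lmh$ is $O(l\,\epsilon^{-d}\log^{d+1}k\,\log n)$.

\begin{remark}[unbounded dimension]
Theorem~\ref{thm:main} treats $d$ as fixed, as do \citet{WFW22}. The same time bound holds uniformly in $d$ if Lemma~\ref{lem:ball} is modified by the random ordering of \citet{CKR04}.

Let $B(x,2r)$ be a ball of smallest radius containing more than $\kappa/2$ points of $F$. Cover it by at most $\lambda$ balls $B(y,r)$ with $\dist(x,y)\le3r$. Choose $\rho\in[r,2r)$ uniformly, and add the balls $B(y,\rho)$ in uniformly random order until their union $B$ contains at least $\kappa/4$ points of $F$. Then $\kappa/4\le|F\cap B|\le3\kappa/4$ and $B\subseteq B(x,5r)$.

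If $c$ crosses $B$, then the first ball that meets $\{c,\mu(c)\}$ separates these two points. Let $y$ be the $i$-th closest center to $\{c,\mu(c)\}$. For its ball to play this role, $y$ must precede the $i-1$ closer centers, and $\rho$ must lie in a fixed interval of length at most $\dist(c,\mu(c))$. This has probability at most $\dist(c,\mu(c))/(ir)$. Since $\sum_{i\le\lambda}1/i\le d+1$, some outcome has $r|M|\le(d+1)\cost(\mu)$, and hence $W\le(5d+6)\cost(\mu)$.

Now let $B$ range over unions of at most $\lambda\le m$ balls in the definition of $\cL(C)$, and let $j$ range over $[\kappa/4,3\kappa/4]$. The list still has length $n^{O(lm)}$, and the proof of Lemma~\ref{lem:split} applies with $12(5d+6)$ in place of $36$. The depth is $O(\log k)$, so we can take $1/\delta=O(d\epsilon^{-1}\log k)$. As $d\le\lceil\log n\rceil$, the time is $n^{(\frac{\log n}{\epsilon})^{O(d)}l}$ with absolute constants for $n\ge4$.
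\end{remark}

\section{An $O(\log k)$-Approximation in General Metrics}\label{sec:general}

Following \citet{DMV22}, we fix the facilities, embed them in a tree, and choose the composition of the clusters by dynamic programming. Write $\OPT=\OPT(\cC,k)$, and assume that it is finite.

\subsection{Tree Embedding}

This section uses two published results, both with polynomial running time. First, metric $k$-median without fairness constraints has a constant-factor approximation \citep{Arya04}. This gives a set $S\subseteq\cF$ with $|S|\le k$ and an assignment $\sigma:\cC\to S$ with $\cost(\sigma)=O(\OPT)$. Second, one can sample a rooted edge-weighted tree $T$ with leaf set $S$ such that
\[
\dist(f,g)\le\dist_T(f,g)\qquad\text{and}\qquad\mathbb E[\dist_T(f,g)]\le O(\log k)\dist(f,g)
\]
for all $f,g\in S$ \citep{FRT04}. By adding edges of length zero and suppressing nodes with one child, we may assume that every internal node has two children.

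Let $w_v$ be the length of the edge above the node $v$, with $w_v=0$ at the root. For $\nu:\cC\to S$, let $q_v(\nu)\in\{0,\dots,n\}^l$ count, by type, the clients assigned to leaves in the subtree of $v$. Put
\[
\Phi(\nu)=\sum_vw_v\|q_v(\nu)-q_v(\sigma)\|_1 .
\]

\begin{lemma}\label{lem:tree}
Every $\nu:\cC\to S$ satisfies $\Phi(\nu)\le\sum_c\dist_T(\sigma(c),\nu(c))$. From the leaf vectors $q_f(\nu)$, one can find in polynomial time an assignment with the same leaf vectors for which equality holds.
\end{lemma}

\begin{proof}
At least $\|q_v(\nu)-q_v(\sigma)\|_1$ of the paths from $\sigma(c)$ to $\nu(c)$ use the edge above $v$. This gives the inequality.

For equality, place each client $c$ at $\sigma(c)$, and place at each leaf $f$ as many slots of each type as $q_f(\nu)$ prescribes. Process the nodes from the leaves upward. At $v$, match unmatched clients to free slots of the same type within the subtree of $v$ for as long as possible. For each type, only clients or only slots then remain in this subtree. So $\|q_v(\nu)-q_v(\sigma)\|_1$ clients and slots remain in total, and exactly these are later matched across the edge above $v$. Nothing remains at the root.
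\end{proof}

\subsection{Algorithm and Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call $q\in\{0,\dots,n\}^l$ fair if $\alpha_t\|q\|_1\le q_t\le\beta_t\|q\|_1$ for all $t$. For each node $v$ and each $q\in\{0,\dots,n\}^l$, compute
\[
D_v(q)=w_v\|q-q_v(\sigma)\|_1+
\begin{cases}
0&\text{if $v$ is a leaf and $q$ is fair},\\
\infty&\text{if $v$ is a leaf and $q$ is not fair},\\
\min\limits_{q'+q''=q}\big(D_{v'}(q')+D_{v''}(q'')\big)&\text{if $v$ has children $v',v''$}.
\end{cases}
\]
This takes time $n^{O(l)}$. By induction, $D_v(q)$ is the least contribution of the nodes in the subtree of $v$ to $\Phi$, over all choices of fair leaf vectors with sum $q$. Tracing back from the root with $q=(|\cC_1|,\dots,|\cC_l|)$ and applying Lemma~\ref{lem:tree}, we obtain a fair assignment $\nu$ that minimizes $\Phi$ among fair assignments to $S$ and attains equality in that lemma. We output $\nu$.

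Let $\mu$ be an optimal solution, and let $\nu^*(c)$ be the point of $S$ closest to $\mu(c)$, with ties broken by a fixed order. Then $\nu^*$ is fair by (F2), it does not depend on $T$, and
\[
\sum_c\dist(\sigma(c),\nu^*(c))\le2\sum_c\dist(\sigma(c),\mu(c))\le2\cost(\sigma)+2\OPT=O(\OPT).
\]
By the triangle inequality and Lemma~\ref{lem:tree},
\[
\cost(\nu)-\cost(\sigma)\le\sum_c\dist_T(\sigma(c),\nu(c))=\Phi(\nu)\le\Phi(\nu^*)\le\sum_c\dist_T(\sigma(c),\nu^*(c)).
\]
Hence $\mathbb E[\cost(\nu)]=O(\log k)\OPT$. By Markov's inequality, the best of $O(\log n)$ independent runs has cost $O(\log k)\OPT$ with high probability.
\end{proof}

\section{Conclusions}

We have shown that the QPTAS for the fair $k$-median problem in doubling metrics follows from one ball separator and one exchange argument. The resulting algorithm is a deterministic recursion on a set of clients and a number of facilities. Its proof applies to any efficiently testable constraint on clusters that depends only on the number of clients of each type and is preserved by disjoint unions. Whether the problem has a polynomial time approximation scheme for fixed $d$ and $l$ is not answered by this argument.

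\end{document}
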